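# On the Distribution Generated by Score Smoothing in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model driven by the exact empirical score returns its training set, and a leading explanation for why trained models do not is that their score is smoothed. We determine what a smoothed score generates. Given $n$ samples from a density on an unknown curved $k$-dimensional manifold in $\mathbb R^d$, we convolve the empirical score with an isotropic kernel of width $h$ and run the denoising dynamics from pure noise. If $h\ll n^{-1/k}$, the model memorizes. If $h$ is small but exceeds $n^{-1/k}$ by a polylogarithmic factor, the samples land near the manifold, and the law of their projection agrees to leading order, in total variation, with the $k$-dimensional kernel density estimator on the manifold. Score smoothing alone therefore attains minimax rates, without logarithmic loss, over an explicit range of smoothness. No constant depends on $d$.

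## 1 Introduction

Score-based diffusion models (DMs) turn noise into data by following a vector field learned from a finite training set (Song et al., 2021). The training objective has a known minimizer, the *empirical score function* (ESF), and a DM that follows it can only output training points. The ability to produce new samples must come from the way the model deviates from the ESF.

One candidate is smoothing. Scarvelis et al. (2023) proposed convolving the ESF with a kernel. Chen (2026) argued that regularized neural networks smooth it by themselves, and solved the resulting dynamics for equally spaced points on a line. Gabriel et al. (2025) and Farghly et al. (2025) found related effects in higher dimensions by studying proxies for the sampler. These works leave the main question open. For random data on a curved manifold, *which* distribution does a smoothed score generate, and is it the right one?

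We answer this for convolutional smoothing. Our contributions are the following.

1. We identify the generated law. Along the manifold it is, to leading order in total variation, an intrinsic kernel density estimator (KDE), although the sampler is given no geometric information (Theorem 2).
2. We locate the transition from memorization to generalization at $h=n^{-1/k}$, up to a polylogarithmic factor (Theorem 3).
3. We derive minimax rates in total variation and Wasserstein distance (Theorem 4). We also show that an error of order $n^{-2/k}$, which a Gaussian approximation of the ESF misses, is really present (Proposition 5).

The main obstacle is that the dynamics visits noise levels far below the spacing of the data. There the empirical denoiser is essentially a nearest-neighbor map, and it cannot be linearized around the true one.

Section 2 sets up the sampler. Section 3 studies the smoothed score, Section 4 the dynamics, and Section 5 the rates. Related works are discussed in Appendix A, and Appendices B–G contain the proofs.

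**Notations.** We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a tensor or the total variation ($L^1$) norm of a signed measure. The vector $\xi$ is standard Gaussian in $\mathbb R^d$. We set $G_uW(x)=\mathbb E\,W(x+\sqrt u\,\xi)$ and $\gamma_t(v)=(2\pi t)^{-k/2}\exp(-|v|^2/2t)$. Constants $c,C$ and the symbols $\lesssim,\asymp,O,o$ depend only on the parameters $(k,J,\beta,A)$ introduced below. All results are for large $n$.

## 2 Background

Let $S=\{y_1,\dots,y_n\}$ be i.i.d. from $\mu$, with empirical measure $\mu_n$. The noised distributions are $p_t=\mu*\mathcal N(0,tI)$ and $p^{(n)}_t=\mu_n*\mathcal N(0,tI)$. The ESF is
$$\nabla\log p_t^{(n)}(x)=(m^{(n)}_t(x)-x)/t,$$
where the denoiser $m_t^{(n)}(x)$ is the posterior mean of $y\sim\mu_n$ given $y+\sqrt t\,\xi=x$. The true denoiser $m_t$ is defined likewise from $\mu$. The probability flow ODE $\frac{d}{dt}x_t=-\frac12\nabla\log p_t(x_t)$ has marginals $p_t$, and its empirical version has marginals $p_t^{(n)}$.

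For a window $h>0$ and an integer $J\ge1$, we smooth with
$$K=I-(I-G_{h^2})^J=\sum_{l=1}^Ja_lG_{lh^2},\qquad a_l=(-1)^{l+1}\tbinom Jl .$$
The case $J=1$ is plain Gaussian smoothing. In general $K$ fixes polynomials of degree less than $2J$. The sampler draws $x_T\sim\mathcal N(0,TI)$ and solves
$$\tfrac{d}{dt}x_t=-\tfrac12\,\big(K\nabla\log p^{(n)}_t\big)(x_t)=\frac{x_t-Km^{(n)}_t(x_t)}{2t}\tag{1}$$
backward from $T\ge n^2$ to $t_{\min}\in(0,n^{-2}]$. The same window is used at all times. We write $\hat p$ for the law of $x_{t_{\min}}$ given $S$.

## 3 Score smoothing on a manifold

We assume that $\mu$ has a density $f$ with respect to the volume measure of a compact, connected, smooth $k$-dimensional manifold $M$ without boundary, contained in the closed unit ball of $\mathbb R^d$. Fix $0<\beta\le2J$ and $A\ge1$, and let $B_a$ be the centered ball of radius $a$ in $\mathbb R^k$. We require at most $A$ charts $\chi:B_3\to M$ such that:

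- the sets $\chi(B_1)$ cover $M$, and points of $M$ within $1/A$ of $\chi(B_1)$ lie in $\chi(B_2)$;
- $|\chi(u)-\chi(u')|\ge|u-u'|/A$, and the partial derivatives of $\chi$ up to order $2J+k+6$ have norm at most $A$;
- $f\ge1/A$ and $\|f\circ\chi\|_{C^\beta}\le A$.

For integer $\beta$, the class $C^\beta$ requires the derivatives of order $\beta-1$ to be Lipschitz. Every positive $C^\beta$ density on such a manifold qualifies for some $A$.

Let $\Pi(x)$ be a measurable choice of nearest point in $M$, and let $P_z$ be the projection onto the tangent space at $z$. Put
$$r=n^{-1/k},\quad \sigma=(nh^k)^{-1/2},\quad \varepsilon=h^\beta+\sigma,\quad \zeta=h^{2J}+r^2,\quad \Lambda=\log(1/t_{\min}).$$
Thus $r$ is the spacing of the data, and $\varepsilon$ is the usual error of a KDE. For a large constant $C_0$, we consider windows satisfying
$$\Lambda^{C_0}\,r\le h\le\Lambda^{-C_0}.\tag{W}$$

When $d$ is large, the perturbation $h\xi$ is far longer than the reach of $M$. But the denoiser sees a vector only through its inner products with points of $M$. We therefore use the seminorm
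$$\|e\|_*=\max_\chi\ \max_{0\le|a|\le2J+6}\ \sup_{B_3}|e\cdot\partial^a\chi|,$$
in which $\xi$ has size $O(1)$. For a small constant $\delta$, define the tubes
$$\mathcal T=\{z+e:z\in M,\ \|e\|_*<2\delta\},\qquad \mathcal T'=\{z+e:z\in M,\ \|e\|_*<\delta\}.$$
Our first result controls the error $E_t=Km^{(n)}_t-m_t$ and its Jacobian. Set
$$\ell_t=\max(h,\sqrt t),\qquad \sigma_t=(nt^{k/2})^{-1/2}\mathbf 1_{t>h^2},\qquad \Theta_t=\min(t/h^2,h^2/t)^c+\Lambda^{-3}.$$

**Proposition 1.** *Under (W) there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le n^{-2J-2}$ such that, for $t\in[t_{\min},1]$, $q\ge2$, $j\in\{0,1\}$ and every Euclidean ball $B=B(x,2\ell_t)\subset\mathcal T'$,*
$$\Big\|\mathbf 1_{\mathcal G}\sup_B\|\nabla^jE_t\|\Big\|_{L^q}\lesssim q^4\big(h^{1-j}\varepsilon\,\Theta_t+t^{(1-j)/2}\sigma_t+\zeta\big).$$

**Outline of proof** (details in Appendix C). For $t\le h^2$ we do not linearize. Each training point affects $t\log p^{(n)}_t$ only nearby, so smoothing averages about $nh^k$ small contributions. The mean of $t\log p_t^{(n)}$ differs from $t\log p_t$. A Laplace transform shows that the difference is small in a Hölder norm, even when $t\ll r^2$. □

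## 4 Effect on the denoising dynamics

Someone who knew $M$ could estimate $f$ by the intrinsic KDE
$$\hat f_h(z)=\frac1n\sum_{i=1}^n\sum_{l=1}^Ja_l\,\gamma_{lh^2}(z-y_i),\qquad z\in M,$$
which satisfies $\mathbb E\|\hat f_h-f\|_{L^1}\lesssim\varepsilon$. Our main result is that (1) samples from this estimator.

**Theorem 2.** *Under (W),*
$$\mathbb E\,\big\|\Pi_\#\hat p-\hat f_h\,\mathrm{vol}\big\|\le o(\varepsilon)+\Lambda^C\zeta .$$

**Outline of proof** (details in Appendix D). Smoothing is negligible at large noise. At small noise we split the noised distribution into translated copies of $M$. The flow followed by $\Pi$ maps each copy diffeomorphically onto $M$. Smoothing changes the log-Jacobian of this map by the time integral of the tangential divergence of $E_t$. To leading order the heat equation turns that integrand into a time derivative, and the boundary term is $(\hat f_h-f)/f$. □

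The theorem captures the random fluctuations of the generated density. For example, fix $(M,f)$, let $\Lambda=n^{o(1)}$, and let $h=n^{-a}$ with $1/(2\min(\beta,2)+k)<a<1/k$. Then $\hat f_h$ is at $L^1$ distance of order $\sigma$ from $f$, while $\Pi_\#\hat p$ is at distance $o(\sigma)$ from $\hat f_h$.

The lower limit in (W) is sharp up to its logarithmic factor.

**Theorem 3.**

1. *If $h/r\to0$ and $d\,t_{\min}/r^2\to0$, then $\operatorname{dist}(x_{t_{\min}},S)/r\to0$ in probability, and $\mathbb E\|\Pi_\#\hat p-\mu\|\to2$.*
2. *Under (W), $\mathbb E\|\Pi_\#\hat p-\mu\|\to0$, and $\mathbb P(\operatorname{dist}(x_{t_{\min}},S)\le ar)\le Ca^k+o(1)$ for all $a>0$.*

In the first regime the samples are near-copies of training points. In the second, they stay at the distance from $S$ that fresh data would, up to constants. The proof is in Appendix E.

## 5 Optimal rates in high ambient dimension

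Theorem 2 concerns the projected samples. The Wasserstein bound below concerns the samples themselves, so it also controls their distance to $M$.

**Theorem 4.** *Under (W),*
$$\mathbb E\|\Pi_\#\hat p-\mu\|\lesssim\varepsilon+\Lambda^C\zeta,\qquad \mathbb E\,W_1(\hat p,\mu)\lesssim h\varepsilon+\Lambda^C(\zeta+n^{-1/2})+\sqrt{d\,t_{\min}}.$$
*In particular, take $h=n^{-1/(2\beta+k)}$ and $\Lambda=n^{o(1)}$.*

1. *If $\beta<2J$ and $\beta(k-4)<2k$, then $\mathbb E\|\Pi_\#\hat p-\mu\|\lesssim n^{-\beta/(2\beta+k)}$.*
2. *If $k\ge3$, $\beta+1<2J$, $\beta(k-4)<k$ and $d\,t_{\min}\le1/n$, then $\mathbb E\,W_1(\hat p,\mu)\lesssim n^{-(\beta+1)/(2\beta+k)}$.*

These are the minimax rates for $\beta$-smooth densities in dimension $k$, even when the support is known (Hasminskii and Ibragimov, 1990; Niles-Weed and Berthet, 2022; Divol, 2022). With a suitable $J$, they cover all $\beta$ when $k\le4$. For larger $k$, the first covers all $\beta\le2$ and the second all $\beta\le1$.

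The restriction $\beta(k-4)<k$ reflects a real effect. Below the spacing of the data, the denoiser averages nearest neighbors, and on a curved manifold these averages lie off the manifold.

**Proposition 5.** *Let $\mu$ be uniform on the unit sphere of $\mathbb R^{k+1}$. Let $\beta+1<2J$, $\beta(k-4)>k$, $h=n^{-1/(2\beta+k)}$ and $t_{\min}=n^{-2}$. Then*
$$\mathbb E\,W_1(\hat p,\mu)\gtrsim n^{-2/k}\gg n^{-(\beta+1)/(2\beta+k)}.$$

The two results are proved in Appendices F and G.

**Comparison with early stopping.** Stopping the unsmoothed dynamics at $t=h^2$ also yields a KDE. That estimator is $d$-dimensional, and it moves each training point by about $h\sqrt d$. Score smoothing produces the tangential spreading without this ambient noise.

## 6 Conclusions and limitations

Isotropic smoothing of the score is enough to find a curved manifold, avoid memorization and estimate the density optimally. Theorem 2 also limits what this mechanism can explain. To leading order it does what a KDE does, so any further generalization by neural networks needs another source.

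We take smoothing as the model and do not prove that training produces it. We treat the exact ODE, with positive densities on manifolds without boundary. The critical window $h\asymp r$, and the limit $t_{\min}\to0$ at fixed $n$, are not covered.

## A Related works

### A.1 Score smoothing

Scarvelis et al. (2023) introduced the convolved ESF and related its outputs to barycenters of the data. Chen (2026) computed the generated law for a grid on a line, with a window comparable to the grid spacing. That law keeps atoms at the training points. Gabriel et al. (2025) proved KL bounds for data on a linear subspace, after replacing the ESF by its Gaussian approximation. Farghly et al. (2025) treated curved manifolds, using a smoothed density at one noise level in place of the output. We analyze the actual ESF along the whole dynamics.

### A.2 DMs and manifold KDEs

The closest precedent for Theorem 2 is Lyu et al. (2025). They stop the unsmoothed dynamics at time $h^2$ and take one denoising step. The result is within $\tilde O(h^2)$ of a manifold KDE in $W_1$, which gives the rate $n^{-2/(k+4)}$ independently of $d$. Our sampler is different. Our comparison holds in total variation, and its error is of lower order than the error of the KDE. The observation that Gaussian noise is nearly orthogonal to a low-dimensional manifold, which underlies $\|\cdot\|_*$, appears in their work and in Azangulov et al. (2024).

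### A.3 Statistical rates

Near-minimax Wasserstein rates on manifolds are known for score matching over designed function classes (Tang and Yang, 2024; Azangulov et al., 2024; Bonis et al., 2026). Total variation rates for full-dimensional data are given by Dou et al. (2024) and, for the ODE, by Cai and Li (2025). Shen et al. (2026) and Alieva et al. (2026) study coverage and support recovery with inaccurate scores. The exponents in Theorem 4 are classical. What is new is that one fixed convolution of the ESF attains them.

## B Additional notations and preliminary lemmas

Except in Lemma 10 and Theorem 3(1), we assume (W). We take $C_0$ so large that $h$, $r/h$ and $\varepsilon$ are below each of the finitely many powers of $1/\Lambda$ that we need. The exponents in $\Lambda^C$ do not depend on $C_0$. Put $\alpha=\min(\beta,1)$.

We have $\|e\|_*\lesssim|e|$. Sobolev embedding on $B_3$ gives $\mathbb E\|\xi\|_*^2\lesssim\sum_\chi\|\chi\|^2_{H^{2J+k+6}}\lesssim1$. Gaussian concentration then gives
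$$\mathbb P(\|\xi\|_*>u)\le C\mathrm e^{-cu^2}.\tag{2}$$
For $y,z\in M$, Taylor expansion in charts gives $\mu(B(z,u))\asymp u^k$ for $u\le1$, $|P_ze|\lesssim\|e\|_*$, and
$$\begin{gathered}|e\cdot(y-z)|+|(P_y-P_z)e|\lesssim\|e\|_*|y-z|,\\ |e\cdot(y-z)|\lesssim\|e\|_*|y-z|^2\quad\text{if }P_ze=0.\end{gathered}\tag{3}$$

The tube $\mathcal T$ is a union of convex pieces $\{z+e:\|e\|_*<2\delta\}$. The norm $C^\gamma_*$ is the supremum over these pieces of the Hölder norm, with increments and directions measured in $\|\cdot\|_*$. Bounds in this norm imply the corresponding Euclidean bounds. Define $\nu(x)=x-\Pi(x)$ and
$$\varphi(x)=\max_{y\in M}\big(x\cdot y-\tfrac12|y|^2\big),\qquad Q(x,y)=|x-y|^2-|\nu(x)|^2=2\varphi(x)-2x\cdot y+|y|^2.$$

**Lemma 6.** *For small $\delta$ and $c_0$, the following hold on $\mathcal T$.*

1. *The nearest point is unique, $\Pi=\nabla\varphi$, and $\Pi,\varphi$ are bounded in $C_*^{2J+2}$. Also $D\Pi(x)\nu(x)=0$ and $\|\nu(x)\|_*\lesssim\delta$. For $z\in M$ we have $D\Pi(z)=P_z$, and $\Pi(z+e)=z$ if $P_ze=0$ and $\|e\|_*<2\delta$.*
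2. *$Q(x,y)=(1+O(\|\nu(x)\|_*))\,|y-\Pi(x)|^2$, and the prefactor lies in $[\frac12,2]$.*
3. *On each convex piece, $\{y:Q(x,y)<c_0^2\}$ has a parametrization $Y(x,v)$, $v\in B_{c_0}$, with $Q(x,Y(x,v))=|v|^2$. The map $Y$ and its Jacobian have bounded derivatives up to order $2J+2$. The Jacobian is $\asymp1$, and equals $1$ when $x\in M$ and $v=0$.*

*Proof.* Write $x=z+e$. Nearest points minimize $H=|y-z|^2-2e\cdot(y-z)$, so by (3) they lie within $C\|e\|_*$ of $z$. In a chart $y=\chi(u)$, the function $H(e,u)$ is uniformly convex in $u$ on a ball of fixed radius. It is affine in $e$, and its derivatives are bounded when $e$ is measured in $\|\cdot\|_*$. The implicit function theorem gives a unique minimizer $u(e)$ with bounded derivatives. Since $\Pi$ is constant on the segment from $x$ to $\Pi(x)$, part 1 follows.

Part 2 follows from (3) and $Q=|y-\Pi|^2-2\nu\cdot(y-\Pi)$.

For part 3, use the Morse coordinates $v=\mathsf S^{1/2}(u-u(e))$, where
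$$\mathsf S=\int_0^1(1-s)\nabla_u^2H\big(e,u(e)+s(u-u(e))\big)\,ds.$$
Then $Q=|v|^2$, and the inverse function theorem applies on a ball of fixed radius. If $x\in M$, then $|Y(x,v)-x|=|v|$, so $D_vY(x,0)$ is an isometry. □

Let $\omega(x,v)$ be $f(Y(x,v))$ times the Jacobian. For any bounded function $\Phi$,
$$\int_{Q<c_0^2}\Phi(Q(x,y))\,\mu(dy)=\int_{B_{c_0}}\Phi(|v|^2)\,\omega(x,v)\,dv,\qquad\omega\asymp1,\quad\|\omega(\cdot,v)\|_{C_*^\beta}\lesssim1.\tag{4}$$
We take $c_0$ so small that $\int\omega\,dv\le\frac12$.

Set $\psi_t(x,y)=(2\pi t)^{-k/2}\mathrm e^{-Q(x,y)/2t}$ and $\rho_t[\lambda](x)=\int\psi_t(x,y)\lambda(dy)$, identifying densities on $M$ with measures. Let $w_t=t\log\rho_t[\mu]$ and $w_t^{(n)}=t\log\rho_t[\mu_n]$. Then
$$m_t=\nabla(\varphi+w_t),\qquad m^{(n)}_t=\nabla(\varphi+w_t^{(n)}).$$
For $t\le1$, the functions $\varphi,w_t,w_t^{(n)}$ are $O(1+\|x\|_*)$ on all of $\mathbb R^d$.

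For $z\in M$, glue the Taylor polynomial of $f$ at $z$ to the constant $f(z)$ with a cutoff of small fixed radius. This gives
$$f=f^\circ+R,\qquad f^\circ\asymp1,\qquad\|f^\circ\|_{C^{2J+2}}\lesssim1,\qquad|R(y)|\lesssim|y-z|^\beta.\tag{5}$$

**Lemma 7.** *For $t\le1$, we have $\rho_t[\mu]\asymp1$ on $\mathcal T$, and*
$$\|w_t\|_{C^\beta_*}\lesssim t,\qquad\|w_t\|_{C^i_*}\lesssim t+t^{1+(\beta-i)/2}\quad(i=1,\dots,2J+2).$$
*Moreover, $\log\rho_t[f^\circ]$ and $\log\rho_t[\mathrm{vol}]$ are bounded in $C_*^{2J+2}$.*

*Proof.* Split $\rho_t$ with a smooth cutoff in $Q$. The far part and its derivatives are $O(\mathrm e^{-c/t})$. Applying (4) to the near part gives every claim except the $C^i_*$ bound.

For that bound, use (5) at $z=\Pi(x)$. By (3), $|\nabla_xQ\cdot e|\lesssim\|e\|_*|y-z|$, and the higher derivatives of $Q$ are bounded. Hence $\nabla_x^i\psi_t=O(t^{-(k+i)/2}\mathrm e^{-c|y-z|^2/t})$, and $\nabla^i\rho_t[R](x)=O(t^{(\beta-i)/2})$. The chain rule for the logarithm finishes the proof. □

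**Lemma 8.**

1. *If $u\asymp h^2$ and $i\le3$, then $\sup_{|e|\le2h}\|\nabla^iG_uW(x+e)\|\lesssim h^{-i}\,(G_u(W^2)(x))^{1/2}$.*
2. *Suppose $|W|\lesssim1+\|x\|_*$ on $\mathbb R^d$ and $\|W\|_{C^\gamma_*}\le B$. Let $i\in\{1,2\}$. On $\mathcal T'$, the bound $C(Bh^{\gamma-i}+h^{2J})$ holds for $\|\nabla^iKW\|$ if $0\le\gamma\le i$, and for $\|\nabla^i(K-I)W\|$ if $i<\gamma\le i+2J$.*

*Proof.* We have
$$G_uW(x+e)=\mathbb E\big[W(x+\sqrt u\xi)\exp(\xi\cdot e/\sqrt u-|e|^2/2u)\big].$$
Differentiating in $i$ unit directions and applying Cauchy–Schwarz proves part 1.

For part 2, subtract from $W$ its Taylor polynomial at $x$ of degree less than $\gamma$. By (2), the remainder at $x+\sqrt u\xi$ has $L^2$ norm $O(Bh^\gamma+\mathrm e^{-c/h^2})$, so part 1 applies to it. The $i$-th derivative of the polynomial vanishes in the first case and is fixed by $K$ in the second. □

**Lemma 9.** *Let $Z(y_1,\dots,y_n)$ take values in a Hilbert space. Suppose that replacing $y_i$ by $y_i'$ changes $Z$ by at most $b(y_i)+b(y_i')$, where $0\le b\le B$ and $n\int b^2d\mu\le B^2N$ with $N\gtrsim1$. Then $\|Z-\mathbb EZ\|_{L^q}\lesssim q^2B\sqrt N$ for $q\ge2$.*

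*Proof.* The Doob martingale of $Z$ has differences $|d_i|\le b(y_i)+\int b\,d\mu$. Burkholder's (1988) inequality for Hilbert-valued martingales states that $\|\sum d_i\|_{L^q}\le(q-1)\|(\sum|d_i|^2)^{1/2}\|_{L^q}$. The variable $X=\sum b(y_i)^2/B^2$ satisfies $\mathbb E\,\mathrm e^X\le\mathrm e^{2N}$, so $\|X\|_{L^{q/2}}\lesssim N+q$. □

## C Proof of Proposition 1

Put $i=j+1$. We must bound $i$ derivatives of
$$(K-I)\varphi+(K-I)w_t+K(w_t^{(n)}-w_t),$$
whose gradient is $E_t$.

**Step 1: the deterministic terms.** By Lemma 8(2), the first term contributes $O(h^{2J})$. For the second, combine Lemmas 7 and 8(2).

- For $t>h^2$, the choice $\gamma=i+2J$ gives $h^{2J}(1+t^{1+(\beta-i-2J)/2})$.
- For $t\le h^2$, the choice $\gamma=\beta$ gives $th^{\beta-i}+h^{2J}$. If $\beta\le i$, we also add $\|\nabla^iw_t\|\lesssim t^{1+(\beta-i)/2}$.

Each of these bounds is $O(h^{\beta+2-i}\Theta_t+h^{2J})$.

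**Step 2: the event $\mathcal G$.** Let $\bar r=(C_1\Lambda/n)^{1/k}$. Let $\mathcal G$ be the event that $\mu_n(B(z,u))\ge cu^k$ for all $z\in M$ and $u\in[\bar r,1]$. Chernoff's bound on nets at dyadic radii, with $O(n)$ balls in total, gives $\mathbb P(\mathcal G^c)\le n^{-2J-2}$ for large $C_1$. On $\mathcal G$, Lemma 6(2) gives $\rho_t[\mu_n]\ge\vartheta_t$ throughout $\mathcal T$, where
$$\vartheta_t=c\quad(t\ge\bar r^2),\qquad\vartheta_t=n^{-1}(2\pi t)^{-k/2}\mathrm e^{-\bar r^2/t}\quad(t<\bar r^2).$$

**Step 3: fluctuations for $t>h^2$.** Fix $x'\in\mathcal T$ and write $v_y=(y-\Pi(x'))/\sqrt t$. For $|e|\le2$, define
$$\mathcal A[\lambda](e)=\int\psi_t(x',y)\exp(e\cdot v_y)\,\lambda(dy).$$
Then
$$(w_t^{(n)}-w_t)(x'+\sqrt t\,e)=t\log\Big(1+\frac{\mathcal A[\mu_n-\mu](e)}{\mathcal A[\mu](e)}\Big).$$
Here $\mathcal A[\mu]\asymp1$ has bounded derivatives, and $\mathcal A[\mu_n]\ge c$ on $\mathcal G$. Expanding the exponential bounds $\mathcal A[\mu_n-\mu]$ and its first two derivatives by
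$$\Xi=\sum_{s\ge0}\frac{C^{s+1}}{s!}\Big\|\int\psi_t(x',y)\,v_y^{\otimes s}\,d(\mu_n-\mu)\Big\|_{\mathrm{HS}}.$$
Since $\psi_t|v_y|^s\le C^{s+1}\sqrt{s!}\,t^{-k/2}\mathrm e^{-|v_y|^2/8}$, Lemma 9 gives $\|\Xi\|_{L^q}\lesssim q^2\sigma_t$. On $\mathcal G$ we have
$$\sup_{B(x',2\sqrt t)}\|\nabla^i(w_t^{(n)}-w_t)\|\lesssim t^{1-i/2}(\Xi+\Xi^2).$$

Now average over $x'=x+\sqrt l\,h\xi$. The event $x'\notin\mathcal T$ has probability $O(\mathrm e^{-c/h^2})$. On it the derivatives are $O(1/t)$, because posterior means and covariances are bounded. The total contribution is $O(q^4t^{1-i/2}\sigma_t+h^{2J})$.

**Step 4: fluctuations for $t\le h^2$.** On $\mathcal T$ define $\tilde w=t\log\max(\rho_t[\mu_n],\vartheta_t)$, which equals $w_t^{(n)}$ on $\mathcal G$. Put $u=\max(t,\bar r^2)$ and $\bar t=t+\Lambda\bar r^2$. Deleting the term of a training point $y$ changes $\tilde w(x')$ by at most
$$t\log\Big(1+\frac{\psi_t(x',y)}{n\vartheta_t}\Big)\lesssim\frac{\bar t}{n}\,u^{-k/2}\mathrm e^{-|y-\Pi(x')|^2/4u}.\tag{6}$$
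For $t<\bar r^2$, this uses that $t\log(1+\mathrm e^{a/t})$ increases in $t$ for every real $a$.

Fix any $x\in\mathbb R^d$ and let $x'=x+\sqrt{l-1/2}\,h\xi$. Let $b(y)$ be the average over $\xi$ of $\mathbf 1_{\mathcal T}(x')$ times the right side of (6). Then $\int b\,d\mu\lesssim\bar t/n$. For $x'\in\mathcal T$, (3) gives
$$|P_y(x'-y)|\le|\Pi(x')-y|+|(P_y-P_{\Pi(x')})\nu(x')|\lesssim|\Pi(x')-y|.$$
The vector $P_y(x'-y)$ is a $k$-dimensional Gaussian with density $O(h^{-k})$. Hence $b\lesssim\bar t/(nh^k)$.

Lemma 9 with $N\asymp nh^k$ now shows that $G_{(l-1/2)h^2}[\mathbf 1_{\mathcal T}(\tilde w-\mathbb E\tilde w)]$ has $L^q$ norm $O(q^2\bar t\sigma)$ at every point. Apply Lemma 8(1) to the remaining factor $G_{h^2/2}$, followed by Minkowski's inequality. The contribution of $\mathbf 1_{\mathcal T}(\tilde w-\mathbb E\tilde w)$ is then
$$O(q^2h^{-i}\bar t\sigma)=O(q^2h^{2-i}\varepsilon\Theta_t).$$

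**Step 5: the mean for $t\le h^2$.** Let $\varsigma=\mathrm e^{-c_0^2/2t}$. On $\mathcal T$ define
$$\Sigma=\varsigma+\sum_{y\in S}\mathrm e^{-Q(x,y)/2t}\mathbf 1_{Q(x,y)<c_0^2},\qquad g_t=t\,(\mathbb E\log\Sigma-\log\mathbb E\Sigma).$$
The sum $\Sigma$ differs from $n(2\pi t)^{k/2}\rho_t[\mu_n]$ by at most $n\varsigma$. By Step 2 this is a relative error $O(\mathrm e^{-c/h^2})$ on $\mathcal G$. By Lemma 7, the same relative error holds between their expectations. Off $\mathcal G$, the quantities $\tilde w$, $t\log\Sigma$ and $t\log(n(2\pi t)^{k/2})$ are bounded. Therefore
$$\mathbb E\tilde w-w_t=g_t+O(h^{2J+2})\quad\text{on }\mathcal T.\tag{7}$$
We claim that
$$\|g_t\|_{C_*^{\min(\beta,2)}}\lesssim r^2+h/n.\tag{8}$$

For $s>0$, put $s_v=s\,\mathrm e^{-|v|^2/2t}$ and define the functions of $x$
$$\Phi_0=\int_{B_{c_0}}(1-\mathrm e^{-s_v})\,\omega\,dv,\quad\Phi_1=\int_{B_{c_0}}(s_v-1+\mathrm e^{-s_v})\,\omega\,dv,\quad\Phi_2=-\log(1-\Phi_0)-\Phi_0.$$
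Frullani's formula $\log(b/a)=\int_0^\infty(\mathrm e^{-sa}-\mathrm e^{-sb})\,ds/s$, independence and (4) give
$$g_t=t\int_0^\infty\mathrm e^{-s\varsigma}\,\mathrm e^{-n\Phi_0}\big(\mathrm e^{-n\Phi_1}-\mathrm e^{-n\Phi_2}\big)\frac{ds}s.$$
The weights multiplying $\omega$ are nonnegative and do not depend on $x$, and $\Phi_0\le\frac12$. So on each convex piece, the norm of $\Phi_a$ in (8) is at most a constant times its infimum $\underline\Phi_a$. By the chain rule, the integrand has norm at most
$$C\,\mathrm e^{-s\varsigma}\,\mathrm e^{-n\underline\Phi_0/2}\min\big(1,n\underline\Phi_1+n\underline\Phi_2\big).$$
Let $N=nt^{k/2}$, and split the integral into three ranges.

- For $s\le3$, we have $n\Phi_0\asymp sN$ and $n(\Phi_1+\Phi_2)\lesssim s^2N$. The contribution is $O(t\min(N,1/N))$. This is $O(r^2)$ if $N\le1$ or $k\ge2$, and $O(h/n)$ otherwise.
- For $3\le s\le1/\varsigma$, the region $|v|^2\le2t\log s$ gives $\Phi_0\gtrsim(t\log s)^{k/2}$. The contribution is at most $Ct\int_0^\infty\exp(-cn(tu)^{k/2})\,du\lesssim r^2$.
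- For $s\ge1/\varsigma$, we have $\Phi_0\gtrsim1$. The contribution is $O(\mathrm e^{-cn})$.

This proves (8). Lemma 8(2) with $\gamma=\min(\beta,i)$ now gives
$$\|\nabla^iK(\mathbf 1_{\mathcal T}g_t)\|\lesssim(r^2+h/n)\,h^{\min(\beta,i)-i}+h^{2J}\lesssim\zeta+h^{2-i}\varepsilon\Lambda^{-3}.$$
Here we used $(r/h)^2\le\Lambda^{-3}$ and $1/(nh)\le\sigma^2$.

On $\mathcal G$, what remains of $w_t^{(n)}-w_t$ is $O(h^{2J+2})$ on $\mathcal T$ by (7), and $O(1+\|x\|_*)$ elsewhere. By Lemma 8(2) with $\gamma=0$, it contributes $O(h^{2J})$. □

## D Proof of Theorem 2

### D.1 Large noise

**Lemma 10.** *For every training set in $M$ and $\max(h^2,t_{\min})\le t\le T$, the solution of (1) satisfies*
$$\|\operatorname{law}(x_t)-p_t^{(n)}\|\lesssim(h^2/t)^J+T^{-1/2}.$$
*For $t\le1$ we also have $\mathbb E\|p_t^{(n)}-p_t\|\lesssim(nt^{k/2})^{-1/2}$.*

*Proof.* We first bound posterior moments. Let $y\sim\mu_n$ and $x=y+\sqrt{t+u}\,\xi$ with $0\le u\le Jt$. Put $\Omega=C\|\xi\|_*$ and $\varrho=|y'-y|/\sqrt t$. By (3), the likelihood of $y'$ relative to $y$ at noise level $t$ lies between $\exp(-\varrho^2/2-\Omega\varrho)$ and $\exp(-\varrho^2/2+\Omega\varrho)$. The normalizing constant is thus at least $\mathrm e^{-\Omega-1/2}\mu_n(B(y,\sqrt t))$. For fixed $s$, the posterior mean of $\varrho^s$ is at most
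$$(4\Omega)^s+C\mathrm e^{\Omega}\int\frac{\mathrm e^{-\varrho^2/8}\,\mu_n(dy')}{\mu_n(B(y,\sqrt t))}.$$
Partition $M$ into cells of diameter at most $\sqrt t$, with $O((1+\varrho)^k)$ cells meeting any ball of radius $\varrho\sqrt t$. On each cell, $\int\mu_n(dy)/\mu_n(B(y,\sqrt t))\le1$. So the display has bounded expectation over $(y,\xi)$.

The tensor $t^i\nabla^im^{(n)}_t$ is the posterior cumulant of order $i+1$. It is a linear combination of expected tensor products of independent copies of $y'-y$. Its contractions are therefore bounded in Hilbert–Schmidt norm by $C$ times the posterior mean of $|y'-y|^{i+1}$. Let $V_t=(K-I)m_t^{(n)}/t$. Since
$$(I-G_{h^2})^J=(-\tfrac12)^J\int_{[0,h^2]^J}G_{u_1+\dots+u_J}\Delta^J\,du,$$
we obtain $\|\nabla^jV_t\|_{L^2(p_t^{(n)};\mathrm{HS})}\lesssim h^{2J}t^{-J-(1+j)/2}$ for $j=0,1$.

With $V_t$ evaluated at $y+\sqrt t\xi$, Gaussian integration by parts gives
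$$\begin{aligned}\|\operatorname{div}(p_t^{(n)}V_t)\|_{L^1}&\le\mathbb E\big|\operatorname{div}V_t-V_t\cdot\xi/\sqrt t\big|\\&\le\big(\mathbb E|V_t|^2/t+\mathbb E\|\nabla V_t\|_{\mathrm{HS}}^2\big)^{1/2}\lesssim h^{2J}t^{-J-1}.\end{aligned}$$
The difference $\operatorname{law}(x_t)-p_t^{(n)}$ solves the continuity equation of (1) with source $\frac12\operatorname{div}(p_t^{(n)}V_t)$. Transport preserves $L^1$ norms, and the difference at time $T$ is $O(T^{-1/2})$. Duhamel's formula proves the first claim.

For the second, $n\,\mathbb E\chi^2(p_t^{(n)}\|p_t)$ is at most the expected reciprocal of the normalizing constant above, with $\mu$ in place of $\mu_n$ and $u=0$. This is $O(t^{-k/2})$. □

Let $t_0=\Lambda^{-6/\alpha}$, and let $\tilde p$ be the output law of (1) started from $p_{t_0}$ at time $t_0$. By Lemma 10,
$$\mathbb E\|\hat p-\tilde p\|\lesssim\Lambda^C(h^{2J}+n^{-1/2})\le\Lambda^C\zeta+\sigma/\Lambda.\tag{9}$$

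### D.2 Small noise

We use the time $\tau=-\frac12\log t$. Integrals in $d\tau=dt/2t$ run over $t\in[t_{\min},t_0]$ unless stated otherwise. Note that $\int d\tau\le\Lambda$, $\int\Theta_t\,d\tau\lesssim1$ and $\int\sigma_t\,d\tau\lesssim\sigma$.

With $z_t=\Pi(x_t)$, $\nu_t=\nu(x_t)$ and $F_t=\nabla w_t+E_t$, equation (1) on $\mathcal T$ becomes
$$\tfrac d{d\tau}(z_t,\nu_t)=(0,-\nu_t)+\mathcal F_t(x_t),\qquad\mathcal F_t=\big(D\Pi\,F_t,\ (I-D\Pi)F_t\big).\tag{10}$$
Bars denote the true probability flow, which has $\bar F_t=\nabla w_t$ and carries $p_{t_0}$ to $p_{t_{\min}}$. By Lemma 7,
$$\|\nabla^j\bar{\mathcal F}_t\|\lesssim t^{(1+\alpha-j)/2}\qquad(j=0,1,2).\tag{11}$$

**Step 1: translated copies of $M$.** Let $L=\rho_{t_0}[\mu]/\rho_{t_0}[\mathrm{vol}]$. Then $L\asymp1$ everywhere, and $|\nabla\log L|\lesssim t_0^{(\alpha-1)/2}$ on $\mathcal T$. The measure $p_{t_0}$ is the average over $\xi$ of the image of $L(y+\sqrt{t_0}\xi)\,\mathrm{vol}(dy)$ under $y\mapsto y+\sqrt{t_0}\xi$.

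Fix $\xi$ with $\|\xi\|_*\le\Lambda$, and start trajectories at the points $y+\sqrt{t_0}\xi$. For $z\in M$, set
$$x_t^\circ(z)=z+\sqrt t\,(I-P_z)\xi,\qquad\mathcal B_t(z)=B(x^\circ_t(z),\ell_t),\qquad N_j(t,z)=\sup_{\mathcal B_t(z)}\|\nabla^jE_t\|.$$
The balls with twice this radius lie in $\mathcal T'$. Let $\mathcal G_\xi$ be the part of $\mathcal G$ on which
$$\int\sup_z\big(N_0/\ell_t+N_1\big)\,d\tau\le1/\Lambda.\tag{12}$$
By (3), $x_t^\circ$ is $2$-Lipschitz. So the doubled balls over an $h/2$-net of $M$, which has at most $n$ points, contain all the $\mathcal B_t(z)$. Apply Proposition 1 with $q=\Lambda\ge2\log n$. The left side of (12), times $\mathbf 1_{\mathcal G}$, has $L^q$ norm $O(\Lambda^5(\varepsilon+h))$. Markov's inequality gives $\mathbb P(\mathcal G_\xi^c)\lesssim n^{-2}$.

In Steps 2–5 we work on $\mathcal G_\xi$, and expectations include its indicator.

**Step 2: localization.** Suppose that $x_t\in\mathcal B_t(z_t)$ from time $t_0$ down to the current time. Then (11) and (12) give $\int|F_t(x_t)|\,\ell_t^{-1}d\tau\lesssim1/\Lambda$ over that interval. The scale $\ell_t$ is nondecreasing in $t$, and $\ell_t/\sqrt t$ is nonincreasing. So (10) gives, for $t'\le t$ in the interval,
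$$|z_t-z_{t'}|+\big|\nu_t-\sqrt{t/t_0}\,\nu_{t_0}\big|\lesssim\ell_t/\Lambda.$$
Taylor expansion gives $\nu_{t_0}=\sqrt{t_0}(I-P_y)\xi+O(t_0\Lambda^2)$, and we also have $|z_t-y|\lesssim\sqrt{t_0}\Lambda$. With (3) and $\sqrt{t_0}\le\Lambda^{-3}$, this yields $|x_t-x_t^\circ(z_t)|\lesssim\ell_t/\Lambda$.

By continuity, the supposition holds down to $t_{\min}$. Writing $z=z_{t_{\min}}$, we conclude that
$$|x_t-x_t^\circ(z)|\lesssim\ell_t/\Lambda\quad\text{for all }t\in[t_{\min},t_0].\tag{13}$$
The same holds for the true flow.

**Step 3: invertibility.** Let $V\in\mathbb R^{d\times k}$ be an orthonormal tangent frame at $y$. Let $Z_t,U_t$ be the derivatives of $z_t,\nu_t$ with respect to $y$ along $V$. They start at $(V,0)+O(\Lambda^{-2})$ and solve
$$\tfrac d{d\tau}(Z,U)=(0,-U)+\nabla\mathcal F_t(x_t)(Z+U).\tag{14}$$
The first term is contractive, and $\int\|\nabla\mathcal F_t(x_t)\|\,d\tau\lesssim1/\Lambda$. Gronwall's inequality gives $(Z_t,U_t)=(V,0)+O(1/\Lambda)$.

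Hence $y\mapsto z_t$ is $C^1$-close to the identity, and is a bi-Lipschitz diffeomorphism of $M$. At $t_{\min}$ it carries $L(y+\sqrt{t_0}\xi)\mathrm{vol}(dy)$ to a density $\tilde f_\xi\asymp1$. The true flow likewise gives a deterministic density $\bar f_\xi\asymp1$.

**Step 4: trajectories ending above the same point.** Fix $z\in M$. Let $x_t$ and $\bar x_t$ be the trajectories of the two flows whose final projection is $z$, with starting labels $y$ and $\bar y$. By (13), both lie in $\mathcal B_t(z)$. Hence
$$\Gamma_t:=|\mathcal F_t(x_t)-\bar{\mathcal F}_t(\bar x_t)|\lesssim N_0(t,z)+t^{\alpha/2}|x_t-\bar x_t|.$$
Let $\kappa\in[0,1]$ and $\bar\Gamma=\int\Gamma_t\ell_t^{-\kappa}d\tau$. Integrating the $z$-equation from $t_{\min}$ gives $|z_t-\bar z_t|\le\ell_t^\kappa\bar\Gamma$. By Step 3, $|y-\bar y|$ and $|\nu_{t_0}-\bar\nu_{t_0}|$ are then $O(\ell_{t_0}^\kappa\bar\Gamma)$. Integrating the $\nu$-equation from $t_0$ gives $|\nu_t-\bar\nu_t|\lesssim\ell_t^\kappa\bar\Gamma$.

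Since $\int t^{\alpha/2}d\tau\lesssim\Lambda^{-3}$, the second term in the bound on $\Gamma_t$ can be absorbed. Thus
$$\sup_t\ \ell_t^{-\kappa}|x_t-\bar x_t|\lesssim\int N_0(t,z)\,\ell_t^{-\kappa}\,d\tau.\tag{15}$$
Let $D$ be the right side of (15) for $\kappa=1-\alpha$. By (12) and Proposition 1,
$$D\le1/\Lambda,\qquad\mathbb ED\lesssim h^\alpha\varepsilon+\Lambda^{-3}\sigma+\Lambda h^{\alpha-1}\zeta.\tag{16}$$

**Step 5: the ratio of densities.** By (11) and (15),
$$H_t:=\|\nabla\bar{\mathcal F}_t(x_t)-\nabla\bar{\mathcal F}_t(\bar x_t)\|\lesssim\min\big(t^{\alpha/2},\ t^{(\alpha-1)/2}\ell_t^{1-\alpha}D\big).$$
This is $O(D)$ if $\alpha=1$ or $t\ge h^2$. In the remaining case, split the integral at $\sqrt t=h^{1-\alpha}D$. We obtain $\int H_t\,d\tau\lesssim\mathcal R$, where
$$\mathcal R=\Lambda D+\mathbf 1_{\alpha<1}(h^{1-\alpha}D)^\alpha+\Lambda^{-1}\int N_1(t,z)\,d\tau.$$

Choose frames with $\|V-\bar V\|\lesssim|y-\bar y|\lesssim D$, and subtract the two versions of (14). The initial difference is $O(D)$ and the forcing is $O(N_0+N_1+H_t)$. The $Z$-component of the forcing is
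$$P_z\nabla E_t(x_t)V+O(N_0+H_t+N_1/\Lambda).$$
The feedback term has a coefficient whose integral is $O(\Lambda^{-3})$. Therefore, at $t_{\min}$,
$$Z-\bar Z=\int P_z\nabla E_t(x_t)V\,d\tau+O(\mathcal R).$$

The log-Jacobian $\frac12\log\det Z^\top Z$ has gradient $V+O(1/\Lambda)$ between $Z$ and $\bar Z$, and $VV^\top=P_z+O(1/\Lambda)$. The two initial values of $\log L$ differ by $O(t_0^{(\alpha-1)/2}|y-\bar y|)=O(D)$. Thus
$$\log\frac{\tilde f_\xi(z)}{\bar f_\xi(z)}=\mathcal I(z)+O(\mathcal R),\qquad\mathcal I(z)=-\int\operatorname{tr}\big(P_z\nabla E_t(x_t)\big)\,d\tau.\tag{17}$$
By Step 3 and (16), the left side of (17) is also $O(1/\Lambda)$.

If $\alpha<1$, then $h^\alpha\le\varepsilon$ and $\zeta\le2h^2$, so (16) gives $\mathbb ED\lesssim\varepsilon/\Lambda^2$. Jensen's inequality then gives $\mathbb E(h^{1-\alpha}D)^\alpha\lesssim\varepsilon\Lambda^{-2\alpha}$. In all cases,
$$\mathbb E\mathcal R\lesssim\varepsilon\Lambda^{-\alpha}+\Lambda^2\zeta.\tag{18}$$

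### D.3 The leading term

**Lemma 11.** *Uniformly in $z\in M$ and $\|\xi\|_*\le\Lambda$, we have $\|\hat f_h(z)-f(z)\|_{L^2}\lesssim\varepsilon$ and*
$$\mathbb E\,\mathbf 1_{\mathcal G_\xi}\Big|\mathcal I(z)-\frac{\hat f_h(z)-f(z)}{f(z)}\Big|\le o(\varepsilon)+C\Lambda\zeta.$$

*Proof.* Use (5) at $z$, and put $\lambda_n=\mu_n-f^\circ=R+(\mu_n-\mu)$. Suppose a kernel satisfies $|\mathsf k(y)|\le t^{-k/2}\mathrm e^{-c|y-z|^2/t}$, with $nt^{k/2}\ge1$. Then (5) and Lemma 9 give
$$\Big|\int\mathsf k\,R\,d\mathrm{vol}\Big|\lesssim t^{\beta/2},\qquad\Big\|\int\mathsf k\,d(\mu_n-\mu)\Big\|_{L^4}\lesssim(nt^{k/2})^{-1/2}.\tag{19}$$
On $\mathbb R^k$, the kernel $\sum_la_l\gamma_{lh^2}$ has integral one and vanishing moments of orders $1,\dots,2J-1$. So Lemma 6(3) gives $\sum_la_l\rho_{lh^2}[f^\circ](z)=f(z)+O(h^{2J})$. That is,
$$\hat f_h(z)-f(z)=\sum_la_l\,\rho_{lh^2}[\lambda_n](z)+O(h^{2J}).\tag{20}$$
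With (19), this proves the first claim.

Fix $\eta\in(0,1)$. By Proposition 1, times outside $[\eta h^2,h^2/\eta]$ contribute $O((\eta^c+\Lambda^{-2})\varepsilon+\Lambda\zeta)$ to $\mathbb E|\mathcal I(z)|$. Now let $t$ lie in this interval, and allow the $o(\cdot)$ terms to depend on $\eta$. Define
$$u_n=\log\Big(1+\frac{\rho_t[\lambda_n]}{\rho_t[f^\circ]}\Big),\qquad u=\log\Big(1+\frac{\rho_t[R]}{\rho_t[f^\circ]}\Big).$$
Lemmas 7 and 8(2) give $\nabla E_t=t\nabla^2(Ku_n-u)+O(h^{2J})$.

We compare $u_n$ and $u$ with the flat model
$$\rho^\flat_t[\lambda](x)=\int_{|y-z|<c}\gamma_t(P_z(x-y))\,\lambda(dy),$$
where $c$ is so small that $|P_z(y-z)|\ge|y-z|/2$ on the domain.

Let $x=x_t^\circ(z)+e$ with $\|e\|_*\le\Omega h$, for a fixed $\Omega$. Lemma 6 gives $\Pi(x)=z+P_ze+o(h)$, $Q=(1+o(1))|y-\Pi(x)|^2$ and $\rho_t[f^\circ](x)=f(z)+o(1)$. Also $y-z=P_z(y-z)+O(|y-z|^2)$. So the kernels of $\rho_t$ and $\rho_t^\flat$ differ by $o(1)\,t^{-k/2}\mathrm e^{-c|y-z|^2/t}$. On $\mathcal G$ the arguments of the logarithms are bounded below, so linearizing them costs a quadratic error. By (19),
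$$u_n=\rho_t^\flat[\lambda_n]/f(z)+o(\varepsilon)\ \text{ in }L^2(\mathcal G),\qquad u=\rho_t^\flat[R]/f(z)+o(\varepsilon).\tag{21}$$

We next pass to second derivatives. For all $\|e\|_*<\delta$, both $u_n$ and $\rho_t^\flat[\lambda_n]$ are $O_\eta(\varepsilon(1+\|e\|_*/h)^\beta)$ in $L^2(\mathcal G)$. For other $e$ they are $O_\eta(h^{-C}(1+\|e\|_*))$. By (2), and letting $\Omega\to\infty$, the first estimate in (21) therefore also holds in mean square over Gaussian $e$ with covariance $lh^2I$. Lemma 8(1) gives
$$\sup_{B(x_t^\circ(z),h)}\big\|\nabla^2K\big(u_n-\rho_t^\flat[\lambda_n]/f(z)\big)\big\|=o(\varepsilon/h^2)\quad\text{in }L^2(\mathcal G).$$
The deterministic difference in (21) has third derivative $O_\eta(h^{\beta-3})$ on $B(x_t^\circ(z),2h)$, as in the proof of Lemma 7. By finite differences, its Hessian is also $o(\varepsilon/h^2)$ on $B(x_t^\circ(z),h)$.

By (13), $x_t$ is within $o(h)$ of $x_t^\circ(z)$. The third derivatives of $K\rho_t^\flat[\lambda_n]$ and $\rho_t^\flat[R]$ on this ball are $O_\eta(\varepsilon/h^3)$ in $L^2$, using Lemma 8(1) for the former. The flat model depends only on $P_zx$, so we may evaluate its Hessians at $z$.

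The flat model satisfies $\frac12\operatorname{tr}(P_z\nabla^2\rho_t^\flat)=\partial_t\rho_t^\flat$ and $G_s\rho_t^\flat=\rho_{t+s}^\flat$ exactly. So the part of $f(z)\mathcal I(z)$ coming from our time interval is
$$\Upsilon(\eta h^2)-\Upsilon(h^2/\eta)+o(\varepsilon)+O(\Lambda h^{2J}),$$
where
$$\Upsilon(t)=\sum_la_l\,\rho^\flat_{t+lh^2}[\lambda_n](z)-\rho_t^\flat[R](z).$$

Apply (19) to the kernels $t^i\partial_t^i\gamma_t$. The deterministic part of $\Upsilon(h^2/\eta)$ is a $J$-th finite difference in $t$, so it is $O(h^\beta\eta^{J-\beta/2})=O(\eta^c\varepsilon+\zeta)$. Its random part is $O(\eta^{k/4}\sigma)$. Similarly,
$$\Upsilon(\eta h^2)=\sum_la_l\,\rho^\flat_{lh^2}[\lambda_n](z)+O(\eta^c\varepsilon).$$
By the kernel comparison at $x=z$ and by (20), this sum is $\hat f_h(z)-f(z)+o(\varepsilon)+O(h^{2J})$. Let $n\to\infty$ and then $\eta\to0$. □

We can now prove Theorem 2. Exponentiating (17), and using (18) and Lemma 11, gives
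$$\mathbb E\,\mathbf 1_{\mathcal G_\xi}\big\|\tilde f_\xi-(\hat f_h/f)\bar f_\xi\big\|_{L^1}\le o(\varepsilon)+C\Lambda^2\zeta.$$
The excluded pairs $(\xi,S)$ have probability $O(n^{-2})$. They contribute $O(1/n)$, because the measures in Step 1 have bounded mass and $\hat f_h(z)$ is bounded in $L^2$. Averaging over $\xi$ gives
$$\mathbb E\big\|\Pi_\#\tilde p-(\hat f_h/f)\,\Pi_\#p_{t_{\min}}\big\|\le o(\varepsilon)+C\Lambda^2\zeta.$$

Finally, when $\sqrt t\|\xi\|_*$ is small, the map $y\mapsto\Pi(y+\sqrt t\xi)$ is within $C\sqrt t\|\xi\|_*$ of the identity in $C^1$. Since $f$ is $\alpha$-Hölder, (2) gives
$$\|\Pi_\#p_{t_{\min}}-\mu\|\lesssim t_{\min}^{\alpha/2}\le n^{-\alpha}=o(\varepsilon).$$
Together with (9), this proves the theorem. □

## E Proof of Theorem 3

For $y\in M$ we always have $|\Pi(x)-y|\le2|x-y|$. The points of $M$ within $2ar$ of $S$ have $\mu$-mass $O(a^k)$. Part 2 thus follows from Theorem 2 and Lemma 11. In part 1, it suffices to prove the claim about distances.

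Choose $t_1$ with $\max(h^2,t_{\min})\ll t_1\ll r^2$. By Lemma 10 and symmetry, we may start from $x_{t_1}=y_1+\sqrt{t_1}\xi$. Put
$$\Delta=\min_{i\ne1}|y_i-y_1|,\qquad\Sigma_1=\sum_i|y_i-y_1|\,\mathrm e^{-|y_i-y_1|^2/4t_1}.$$
Then $\mathbb P(\Delta\le ar)\lesssim a^k$, and $\mathbb E\Sigma_1\lesssim nt_1^{(k+1)/2}=o(\sqrt{t_1})$.

Consider the posterior at $y_1+v$ and $t\le t_1$. By (3), a point with $|y_i-y_1|\ge C\|v\|_*$ has weight at most $\mathrm e^{-|y_i-y_1|^2/4t}$. Closer points other than $y_1$ exist only if $\Delta<C\|v\|_*$. Hence
$$|m_t^{(n)}(y_1+v)-y_1|\lesssim\|v\|_*^2/\Delta+\Sigma_1.$$

Write $x_t=y_1+\sqrt t\xi+e_t$. Then $e_{t_1}=0$ and $\frac d{d\tau}e_t=-e_t+Km_t^{(n)}(x_t)-y_1$. While $|e_t|\le\sqrt{t_1}$, the forcing term is
$$O\big(t_1(1+\|\xi\|_*^2)/\Delta+\Sigma_1\big),$$
which is $o(\sqrt{t_1})$ in probability. So with probability tending to one, $|e_t|\le\sqrt{t_1}$ throughout. It follows that $|x_{t_{\min}}-y_1|\le\sqrt{t_{\min}}|\xi|+\sqrt{t_1}=o(r)$ in probability. □

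## F Proof of Theorem 4

The total variation bound follows from Theorem 2 and Lemma 11.

For $W_1$, note that $|Km_t^{(n)}|\le2^J$. So (1) gives $|x_{t_{\min}}|\le2^J+\sqrt{t_{\min}/T}\,|x_T|$. Projecting the outputs onto the ball of radius $2^J$ thus costs at most $\sqrt{d\,t_{\min}}$. The same bound holds for $W_1(p_{t_{\min}},\mu)$. After this $1$-Lipschitz projection, total variation errors bound $W_1$ errors up to a constant. Hence (9) and the excluded pairs $(\xi,S)$ cost $O(\Lambda^C(h^{2J}+n^{-1/2}))$.

On $\mathcal G_\xi$, couple the two flows through their starting label $y$, and call the endpoints $X(y)$ and $\bar X(y)$. Let $z=\Pi(X(y))$, and let $\bar y$ be as in Step 4 of Appendix D.2. By (15) with $\kappa=0$, and since $\bar X$ is Lipschitz,
$$|X(y)-\bar X(y)|\le|X(y)-\bar X(\bar y)|+C|y-\bar y|\lesssim\int N_0(t,z)\,d\tau.$$
The density of $z$ is bounded. By Proposition 1, the expected cost is therefore
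$$O\Big(h\varepsilon+\Lambda\zeta+\int\sqrt t\,\sigma_t\,d\tau\Big).$$
The last integral is $O(h\sigma)$ for $k\ge3$ and $O(\Lambda n^{-1/2})$ for $k\le2$. This proves the $W_1$ bound.

In the two special cases, the stated inequalities make every term other than $\varepsilon$, respectively $h\varepsilon$, polynomially smaller. □

## G Proof of Proposition 5

The hypotheses give $k\ge5$, and they make $h\varepsilon$, $h^{2J}$ and $n^{-1/2}$ polynomially smaller than $r^2$. The function $\min(\operatorname{dist}(\cdot,M),1)$ is bounded, is $1$-Lipschitz and vanishes on $M$. By (9), it suffices to bound its mean under $\tilde p$ from below.

Let $t\le r^2$. Since $f$ is constant, (8) and Lemma 7 hold with smoothness $2$. So $g_t$ and $W_t=w_t+g_t$ have $C_*^2$ norm $O(r^2)$. Lemma 8(2) gives $\nabla K(\mathbf 1_{\mathcal T}g_t)=\nabla g_t+o(r^2)$. The other terms in Appendix C are $O(h\varepsilon+h^{2J})$ in mean. Hence, uniformly in $z$ and $t\le r^2$,
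$$\mathbb E\,\mathbf 1_{\mathcal G}\sup_{\mathcal B_t(z)}|F_t-\nabla W_t|=o(r^2).\tag{22}$$

Along the ray through a unit vector $z$,
$$z\cdot\nabla w_t^{(n)}=z\cdot m_t^{(n)}-1\le-\tfrac12\operatorname{dist}(z,S)^2.$$
The right side has mean at most $-cr^2$. By (7), and since $\tilde w=w_t^{(n)}$ on $\mathcal G$, we have $W_t=\mathbb Ew_t^{(n)}+O(h^{2J+2})$ on $\mathcal T$. A radial difference quotient with step $h$ now gives, on $\mathcal T'$,
$$\Pi(x)\cdot\nabla W_t(x)\le-cr^2+O(r^2h+h^{2J+1}).\tag{23}$$

On the sphere, $\frac d{d\tau}(1-|x_t|)=-(1-|x_t|)-z_t\cdot F_t(x_t)$. So on $\mathcal G_\xi$,
$$1-|x_{t_{\min}}|=O(\sqrt{t_{\min}}/r)-\int_{t\le r^2}\sqrt{t_{\min}/t}\ z_t\cdot F_t(x_t)\,d\tau.$$
The first term is $o(r^2)$, and the weight in the integral has total mass $1-o(1)$. Combine (13), (22), (23) and the boundedness of $\tilde f_\xi$. On the good pairs $(\xi,S)$, which carry mass $1-o(1)$, the mean of $1-|x_{t_{\min}}|$ is at least $cr^2/2$. □
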